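# Direct Preference Optimization by Random Walks: Global Acceleration and Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct preference optimization (DPO) fits a policy to comparisons between responses. Its regularized Newton direction was recently shown to be an average over random walks on the comparison graph. This suggests that DPO can be solved by sampling when the responses are too many to list. We determine the cost of doing so. First, we prove that a Newton step damped in each coordinate by the size of that coordinate's gradient converges *globally* at the superlinear rate $(CR/t)^t$, where $R$ is the range of the optimal scores. The rate does not depend on the graph, its weights or its size. Second, we implement the whole iteration by nested random walks and prove a matching lower bound for all algorithms. For bounded scores on a graph with mixing parameter $\tau$, estimating one optimal score difference takes $\tau^{\Theta(\log\tau/\log\log\tau)}$ queries. On expanders with $K$ responses this is $(\log K)^{\Theta(\log\log K/\log\log\log K)}$. The DPO optimum therefore costs less than any power of $K$, but superpolynomially more than one Newton direction.

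## 1 Introduction

Pairwise human judgments are a standard signal for aligning language models (Christiano et al., 2017). DPO (Rafailov et al., 2023) uses them by treating the log-ratio of the trained and reference policies as a score in the model of Bradley & Terry (1952). For one prompt, this gives a convex problem on the *comparison graph*, whose nodes are responses and whose edges are compared pairs.

The speed of existing methods depends on this graph. The bounds for gradient descent involve the condition number of its Laplacian (Chandran et al., 2025), and the quadratically convergent samplers of Shi et al. (2025) need a complete graph. Anonymous (2026) proposed a preconditioned method, PDPO, with two aims: to remove the influence of the graph, and to handle response sets on which the Hessian cannot be formed. That work proves local quadratic convergence and represents the regularized Newton direction by a random walk.

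These results leave both aims open. The convergence holds only in an unspecified neighborhood of the optimum. The walk yields only one direction, and its transition probabilities depend on the current scores of the responses it visits. If the scores cannot be stored, each must be recomputed by further walks, and the cost grows exponentially with the number of iterations. We therefore ask: *how many comparisons must be inspected to learn the optimal score difference of two given responses?*

**Contributions.** We answer this question up to a constant factor in the exponent.

Firstly, we analyze the update
$$u^{+}=u-\big(\nabla^2\mathcal L(u)+16\,\mathrm{diag}|\nabla\mathcal L(u)|\big)^{-1}\nabla\mathcal L(u),\tag{1}$$
which needs no line search or schedule. Started at the reference policy, it reduces the gradient by the factor $(48R/t)^t$ in $t\ge R$ steps on every connected comparison graph (Theorem 4.2).

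Secondly, we prove an entrywise version of this rate that tolerates sampling errors. It gives an algorithm that computes one optimal score difference by nested random walks (Theorem 5.3). For a fixed ridge penalty, its cost does not depend on the graph or on the number of responses.

Finally, we show that the exponent is optimal, even among algorithms that know the graph and read exact preference weights (Theorem 6.1). Together, the two bounds give our main result, Theorem 6.2, which also determines the dependence on $R$.

## 2 Related Work

**Direct preference optimization.** Besides the works above, the same objective is studied as a Bradley–Terry likelihood. Han et al. (2026) analyzed Zermelo-type iterations for it, and Chen (2023) obtained linear convergence with a Laplacian preconditioner. These methods update all scores. We know of no earlier query bound that is sublinear in the number of responses for an optimal score on a general expander.

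**Newton methods and preconditioning.** Polyak (2009) damped the Hessian by the norm of the gradient. Doikov (2023) proved that such damping gives a global linear rate, governed by a Euclidean diameter, for the generalized self-concordant losses of Bach (2010). A diagonal term of absolute gradients appears in the method of Coleman & Li (1996) for bound constraints.

The closest global guarantees are those of box-constrained Newton methods (Cohen et al., 2017; Allen-Zhu et al., 2017). For Laplacian Hessians and a level set of sup-norm radius $R$, Cohen et al. use $O(R\log K\log(1/\varepsilon))$ approximate box-constrained solves. Our count is additive in $R$, sublogarithmic in $1/\varepsilon$ and free of $K$. Liu et al. (2026) used a sup-norm analysis for the different problem of $M$-matrix scaling. Our proof borrows two classical tools: the inequality of Kato (1972), and exponential test functions for equations with quadratic gradient terms (e.g., Kobylanski, 2000).

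**Sublinear algorithms.** Inverting a matrix by random walks goes back to von Neumann and Ulam (Forsythe & Leibler, 1950). Andoni et al. (2019) computed one coordinate of a Laplacian system on an expander in polylogarithmic time; see Kwok et al. (2025) and Feng et al. (2025) for extensions. These works treat linear systems, and our lower bound shows that their polylogarithmic cost does not carry over to DPO. Recursive sampling with a cost independent of the state space is familiar from planning (Kearns et al., 2002; Grill et al., 2019). Our lower bound uses the composition theorem of Gavinsky et al. (2019).

## 3 Preliminaries: DPO and the Query Model

Fix a prompt and a set $\mathcal Y$ of $K$ responses. We absorb the KL coefficient $\beta$ into the scores $u_y=\beta\log(\pi(y)/\pi_{\rm ref}(y))$, so the reference policy is $u=0$. Let $n_{(y,z)}\ge0$ be the weight of the preference $y\succ z$. With $\sigma(s)=1/(1+\mathrm e^{-s})$, the objective is
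$$\mathcal L(u)=-\sum_{y\ne z}n_{(y,z)}\log\sigma(u_y-u_z).$$
The comparison graph joins $y$ and $z$ when $n_{yz}:=n_{(y,z)}+n_{(z,y)}>0$. The weights need not fit a Bradley–Terry model exactly. Write $\operatorname{osc}v=\max v-\min v$.

**Assumption 3.1.** The comparison graph is connected, and $\mathcal L$ has a minimizer $u^\star$ with $\operatorname{osc}u^\star\le R$, where $R\ge1$.

The minimizer is then unique up to a common shift. Scale the weights so that the degrees $\mu_y=\sum_zn_{yz}$ sum to one, and put $P_{yz}=n_{yz}/\mu_y$ and $p_{yz}=n_{(y,z)}/n_{yz}$. Let $1/\kappa$ be the smallest nonzero eigenvalue of $I-P$. We say that the graph has *mixing parameter* $\tau\ge2$ if
$$\kappa\log(\mathrm e/\mu_{\min})\le\tau .$$
A graph is *unweighted* if all nonzero $n_{yz}$ are equal. In that case $\mu_{\min}\ge K^{-2}$, so one can take $\tau=O(\kappa\log K)$.

A *query* at $y$ returns one random comparison involving $y$. It consists of an opponent $z\sim P_{y\cdot}$ and an outcome $o\sim\mathrm{Bernoulli}(p_{yz})$. Algorithms are given $\tau$ and $R$.

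For a ridge parameter $\gamma\ge0$, define
$$F(u)_y=\gamma u_y+\sum_zP_{yz}\big[\sigma(u_y-u_z)-p_{yz}\big],\qquad (A_uv)_y=\sum_zP_{yz}\,\omega(u_y-u_z)(v_y-v_z),$$
where $\omega=\sigma'$. Then $\mu_yF(u)_y$ is the $y$-th partial derivative of $\mathcal L(u)+\frac\gamma2\sum_z\mu_zu_z^2$. The Jacobian of $F$ is $H_u=\gamma I+A_u$.

Let $u^\gamma$ be the zero of $F$, taken to be $u^\star$ when $\gamma=0$, and put $H_\star=H_{u^\gamma}$. Products, inequalities and scalar functions of vectors are entrywise, and $v_\pm=\max(\pm v,0)$.

## 4 Geometry of the Damped Newton Step and Global Convergence

Given a vector $b\ge|F(u)|$, with $\gamma>0$ or $b\ne0$, define the direction $d$ by
$$\big(H_u+16\,\mathrm{diag}(b)\big)\,d=-F(u).\tag{2}$$
Taking $\gamma=0$ and $b=|F(u)|$ gives (1).

We measure progress by weighting the gradient at each response with an exponential of the error there. For $\lambda\ge1$, let
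$$\varphi(s)=\mathrm e^{\lambda s}\,\mathbb 1(s\ge0),\qquad \Psi(s)=(\mathrm e^{\lambda s}-1)_+/\lambda .$$
Both functions are nonnegative and nondecreasing.

**Proposition 4.1** (One-step inequality)**.** *The direction (2) satisfies $\|d\|_\infty\le1/16$. Moreover, for all $\lambda\ge1$ and $c\ge0$, the vector $h=u-u^\gamma-c\mathbf 1$ satisfies*
$$\varphi(h+d)\,|F(u+d)|+4H_\star\Psi(h+d+d^2)\ \le\ \frac{35}{\lambda}\,\varphi(h)\,b.\tag{3}$$

*Proof.* See Section A. □

The operator $H_\star$ in (3) is the same at every iterate. The parameter $\lambda$ occurs only in the analysis, so it can be chosen after the number of steps.

We also use a symmetry. Reversing every preference and negating $u$ negates $F$, $u^\gamma$ and $d$, and preserves $H_u$ and $b$. Hence each bound on the error from above has a mirror image from below.

**Theorem 4.2** (Global superlinear convergence)**.** *Let Assumption 3.1 hold. Run (1) from any $u^0$, staying put if the gradient vanishes, and let $R_0=\operatorname{osc}(u^0-u^\star)>0$. For every $t\ge R_0$,*
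$$\|\nabla\mathcal L(u^t)\|_1\le\Big(\frac{48R_0}{t}\Big)^{t}\,\|\nabla\mathcal L(u^0)\|_1 .$$

*Proof.* Shift $u^\star$ so that $\|u^0-u^\star\|_\infty=R_0/2$. Take $\gamma=c=0$ and $\lambda=2t/R_0$. Since $\mu^\top H_\star=0$, summing (3) against $\mu$ removes its second term. Put $W(s)=\varphi(s)+\varphi(-s)$. Adding the mirror image shows that each step multiplies
$$\sum_yW(u_y-u_y^\star)\,|\nabla\mathcal L(u)_y|$$
by at most $35/\lambda$. We have $W\ge1$ everywhere and $W\le\mathrm e^t$ on $[-R_0/2,R_0/2]$. The claim follows from $35\mathrm e/2<48$. □

From the reference policy, a relative gradient norm $\varepsilon$ is therefore reached after
$$O\Big(R+\frac{\log(1/\varepsilon)}{\log(2+R^{-1}\log(1/\varepsilon))}\Big)$$
exact solves of symmetric diagonally dominant systems.

**Remark 4.3.** The proofs of Proposition 4.1 and Theorem 4.2 use the logistic form only through $\omega>0$ and $|\omega'|\le\omega$. They apply to any objective $\sum_{e=(y,z)}f_e(u_y-u_z)$ on a connected graph that has a minimizer and satisfies $f_e''>0$ and $|f_e'''|\le f_e''$. This covers squared preference losses, DPO with margins, matrix scaling and matrix balancing.

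## 5 Nested Random Walks and First-Order Computation of the Optimum

### 5.1 Entrywise convergence under inexact steps

Converting Theorem 4.2 into a bound at one response would lose a factor depending polynomially on $K$. We avoid this loss by adding a small ridge penalty, whose effect is controlled by $\tau$.

**Lemma 5.1.** *Under Assumption 3.1, every $\gamma>0$ satisfies $\|u^\gamma\|_\infty\le R$ and $\operatorname{osc}(u^\gamma-u^\star)\le8\gamma\,\mathrm e^{3R}\tau$.*

*Proof.* See Section B.1. □

Call $(u^s,b^s)_{s\ge0}$ an *$\eta$-accurate run* if $u^0=0$ and
$$|F(u^s)|\le b^s\le|F(u^s)|+\eta,\qquad \|u^{s+1}-u^s-d^s\|_\infty\le\eta,\tag{4}$$
where $d^s$ solves (2) for $(u^s,b^s)$.

**Proposition 5.2.** *Let Assumption 3.1 hold, $0<\gamma\le1/2$, $t\ge80R$ and $0\le\eta\le\gamma/(4t)$. Every $\eta$-accurate run satisfies*
$$\|u^t-u^\gamma\|_\infty\le\frac1\gamma\Big(\frac{110R}{t}\Big)^t+\Big(t+\frac1\gamma\Big)\eta .$$

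*Proof.* See Section B.2. □

### 5.2 The nested algorithm

Fix an integer $\Lambda\ge1/\gamma$ and put $\eta=\Lambda^{-3}$. The algorithm sets $u^0=0$ and evaluates the two routines below on demand. It stores each result, so no entry is computed twice. The second routine is the walk of Anonymous (2026), made lazy and given a stopping rate that varies with the response.

> **Routine for $b^s_y$.** Make $\Lambda^{10}$ queries $(z,o)$ at $y$. Let $\widehat F$ be the average of $\gamma u^s_y+\sigma(u^s_y-u^s_z)-o$. Return $|\widehat F|+\eta/2$.
>
> **Routine for $u^{s+1}_y$.** Run $\Lambda^{10}$ independent walks from $y$. In each round, at the current response $x$, make a query $(z,o)$ and put $k_x=\gamma+16b^s_x$.
> - With probability $k_x/(1+k_x)$, stop and output $-[\gamma u^s_x+\sigma(u^s_x-u^s_z)-o]/k_x$.
> - Otherwise, move to $z$ with probability $\omega(u^s_x-u^s_z)$, and stay at $x$ if not.
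>
> A walk that has not stopped after $\Lambda^2$ rounds outputs $0$. Return $u^s_y$ plus the average output.

**Theorem 5.3** (Upper bound)**.** *Let Assumption 3.1 hold, and let $C$ be a sufficiently large absolute constant.*

*(a) If $0<\gamma\le1/2$ and $\Lambda\ge\max\{C,\mathrm e^{3R},1/\gamma\}$, the algorithm estimates any given $u^\gamma_y$ within $1/\Lambda$ with probability at least $9/10$. It makes at most*
$$\exp O\Big(\frac{\log^2\Lambda}{\log(R^{-1}\log\Lambda)}\Big)$$
*queries, whatever the graph and its size.*

*(b) For $0<\varepsilon\le1$, any given $u^\star_y-u^\star_z$ can be estimated within $\varepsilon$ with probability at least $4/5$. This takes $\exp O\big(L^2/\log(2+L/R)\big)$ queries, where $L=R+\log(\tau/\varepsilon)$.*

*Proof.* See Section B.3. □

## 6 Limit of Acceleration: A Matching Lower Bound

One Newton direction costs a polynomial in $\tau$, whereas the bound above is superpolynomial. This gap cannot be avoided.

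**Theorem 6.1** (Lower bound)**.** *Let $\tau$ be sufficiently large and $5\le R\le\log\tau$. There are an unweighted graph with $\kappa\le6$, $\log K\le\tau$ and mixing parameter $\tau$, and two responses $y,z$, with the following property. Suppose an algorithm estimates $u_y^\star-u_z^\star$ within $1/4$ with probability at least $2/3$, for all preferences on this graph that satisfy Assumption 3.1. Then it makes*
$$\exp\Omega\Big(\frac{\log^2\tau}{\log(2+R^{-1}\log\tau)}\Big)$$
*queries in the worst case. This holds even if a query returns the exact weights of all comparisons involving the queried response.*

*Proof.* See Section C. □

The idea of the proof is as follows. On a tree with many children per node, the optimality conditions evaluate a formula. Its gates can average two scores and add a correction, of either sign, that is roughly quadratic in their difference. Fluctuations of size $a$, spread over many layers, then shift the root by about $\pm a^2$. Finding the sign takes polynomially many queries.

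About $1/a$ such shifts in series produce a fluctuation of size $a$ for the next level. Thus $J$ levels multiply the query cost $J$ times, multiply the depth by $O(1/a)^J$, and use a score range of $O(Ja)$. With $a\asymp R/J$, this is the same trade-off as in Proposition 5.2.

Let $Q(\tau,R)$ be the least worst-case number of queries needed to estimate a given $u_y^\star-u_z^\star$ within $1/4$ with probability at least $2/3$. The worst case is over instances that satisfy Assumption 3.1 and have mixing parameter $\tau$.

**Theorem 6.2** (Query complexity of DPO)**.** *Uniformly over sufficiently large $\tau$ and $5\le R\le\log\tau$,*
$$\log Q(\tau,R)=\Theta\Big(\frac{\log^2\tau}{\log(2+R^{-1}\log\tau)}\Big).$$
*For fixed $R\ge5$, on unweighted graphs with $\kappa\le6$ and at most $K$ responses, the complexity is $(\log K)^{\Theta(\log\log K/\log\log\log K)}$.*

*Proof.* Combine Theorems 5.3(b) and 6.1. For the second statement, use $\tau=6(1+2\log K)$ in the upper bound and $\tau=\log K$ in the lower bound. □

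The theorem also limits the number of iterations. Consider any method with $t$ stages, where an entry of each stage is computed from $\tau^{O(1)}$ queries and entries of earlier stages. Such a method makes $\tau^{O(t)}$ queries. For fixed $R\ge5$ it therefore needs $t=\Omega(\log\tau/\log\log\tau)$, which Proposition 5.2 attains.

## 7 Conclusion and Perspective

Coordinatewise damping gives Newton's method a global superlinear rate on every connected comparison graph. Implemented by random walks, it computes optimal score differences with a number of queries whose exponent is optimal up to a constant factor.

The results concern unrestricted scores for one prompt, and do not cover policies with shared parameters. The sampling constants are large, so the nested algorithm should be read as a complexity bound. The hard instances use preferences that no Bradley–Terry model fits exactly. It remains open whether data drawn at random from such a model admit a polynomial cost.

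## A Proof of the One-Step Inequality

Since $|\omega'|\le\omega$, we have
$$\mathrm e^{-|s|}\omega(r)\le\omega(r+s)\le\mathrm e^{|s|}\omega(r).\tag{5}$$
We first compare the nonlinear map $F$ with the fixed operator $H_\star$.

**Lemma A.1.** *Let $v\in\mathbb R^K$, $c\ge0$ and $g=v-u^\gamma-c\mathbf 1$. Then $H_\star\Psi(g)\le\varphi(g)F(v)$.*

*Proof.* Fix $y$. If $g_y<0$, then $\Psi(g_y)=0\le\Psi(g_z)$ for all $z$. The left side is then nonpositive and the right side is zero.

Suppose $g_y\ge0$. For a neighbor $z$, put $r=u^\gamma_y-u^\gamma_z$ and $\Delta=g_y-g_z$. Then
$$\omega(r)\,[\Psi(g_y)-\Psi(g_z)]\le\mathrm e^{\lambda g_y}\int_0^\Delta\omega(r)\mathrm e^{-\lambda s}\,ds\le\mathrm e^{\lambda g_y}\,[\sigma(r+\Delta)-\sigma(r)].$$
The last step uses $\lambda\ge1$, together with the lower bound in (5) if $\Delta\ge0$ and the upper bound if $\Delta<0$. We also have $\Psi(g_y)\le\mathrm e^{\lambda g_y}g_y\le\mathrm e^{\lambda g_y}(v_y-u^\gamma_y)$. Adding these inequalities with weights $P_{yz}$ and $\gamma$ gives
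$$(H_\star\Psi(g))_y\le\mathrm e^{\lambda g_y}\,[F(v)-F(u^\gamma)]_y,$$
and $F(u^\gamma)=0$. □

We apply this lemma at the auxiliary point $u+d+d^2$. The added square produces a negative term that absorbs the Newton remainder.

*Proof of Proposition 4.1.* The matrix in (2) has nonpositive off-diagonal entries and is irreducibly diagonally dominant, so its inverse is nonnegative. It maps $\mathbf 1/16$ to a vector that is at least $b\ge|F(u)|$. Hence $|d|\le1/16$.

Put $\Gamma(v)_y=\sum_zP_{yz}\omega(u_y-u_z)(v_y-v_z)^2$. Taylor's formula and (5) give
$$|F(u+v)-F(u)-H_uv|\le\tfrac12\mathrm e^{\operatorname{osc}v}\,\Gamma(v).\tag{6}$$
Since $F(u)+H_ud=-16bd$, taking $v=d$ yields
$$|F(u+d)|\le16b|d|+\Gamma(d).\tag{7}$$

The identity $d_y^2-d_z^2=2d_y(d_y-d_z)-(d_y-d_z)^2$ gives
$$H_u(d^2)=2d\,H_ud-\gamma d^2-\Gamma(d)\le2b|d|-\Gamma(d),$$
where we used $d\,H_ud=-dF(u)-16bd^2\le b|d|$.

For $v=d+d^2$ we have $|v_y-v_z|\le\frac98|d_y-d_z|\le\frac9{64}$. The right side of (6) is then at most $\frac12\mathrm e^{9/64}(\frac98)^2\,\Gamma(d)\le\frac34\Gamma(d)$. Therefore
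$$F(u+d+d^2)\le-16bd+2b|d|-\tfrac14\Gamma(d).\tag{8}$$
Adding (7) and four times (8) gives
$$|F(u+d)|+4F(u+d+d^2)\le24b|d|-64bd\le88\,b\,d_- .$$

Multiply this by $\varphi(g)$, where $g=h+d+d^2$. By monotonicity of $\varphi$ and Lemma A.1, the left side becomes at least the left side of (3). Where $d<0$, we have $g\le h-\frac{15}{16}d_-$. Hence
$$88\,d_-\,\varphi(g)\le88\,d_-\mathrm e^{-15\lambda d_-/16}\varphi(h)\le\frac{88\cdot16}{15\,\mathrm e\,\lambda}\,\varphi(h)\le\frac{35}\lambda\varphi(h).\qquad\square$$

## B Proofs for the Nested Random Walks

### B.1 Bias of the ridge penalty

*Proof of Lemma 5.1.* Shift $u^\star$ so that $0\le u^\star\le R$. Let $y$ maximize $u^\gamma-u^\star$. Monotonicity of $\sigma$ gives $\nabla\mathcal L(u^\gamma)_y\ge\nabla\mathcal L(u^\star)_y=0$, so $u_y^\gamma\le0$. Thus $u^\gamma-u^\star\le0$. The same argument at a minimizer gives $u^\gamma-u^\star\ge-R$. Hence $\|u^\gamma\|_\infty\le R$.

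Put $v=u^\star-u^\gamma$ and $\bar A=\int_0^1A_{u^\gamma+sv}\,ds$. Then $\bar Av=\gamma u^\gamma$, and in particular $\mu^\top u^\gamma=0$. Score differences along this segment are at most $2R$. So $\bar A$ is self-adjoint in $L^2(\mu)$, with spectral gap
$$\theta\ge\omega(2R)/\kappa\ge\mathrm e^{-2R}/(4\kappa).$$
The matrices $\mathrm e^{-s\bar A}$ are stochastic, and $\|\cdot\|_\infty\le\mu_{\min}^{-1/2}\|\cdot\|_{L^2(\mu)}$. Therefore
$$\|v-(\mu^\top v)\mathbf 1\|_\infty\le\gamma\int_0^\infty\|\mathrm e^{-s\bar A}u^\gamma\|_\infty\,ds\le\gamma R\int_0^\infty\min\{1,\mu_{\min}^{-1/2}\mathrm e^{-\theta s}\}\,ds\le4\gamma R\,\mathrm e^{2R}\tau .$$
The claim follows from $R\le\mathrm e^R$. □

### B.2 Inexact steps

*Proof of Proposition 5.2.* The matrix $G=H_\star^{-1}$ is nonnegative and has row sums $1/\gamma$. Set
$$\lambda=t/R\in[80,t],\qquad h^s=u^s-u^\gamma-s\eta\mathbf 1,\qquad\Phi_s=\|G[\varphi(h^s)b^s]\|_\infty .$$
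By Lemma 5.1 and $b^0\le\frac12+\eta\le1$, we have $\Phi_0\le\mathrm e^t/\gamma$.

Apply $G$ to (3). Both resulting terms on the left are nonnegative, and $h^{s+1}\le h^s+d^s$ by (4). Hence
$$\big\|G[\varphi(h^{s+1})\,|F(u^s+d^s)|]\big\|_\infty\le\frac{35}\lambda\Phi_s,\qquad\|\Psi(h^{s+1})\|_\infty\le\frac9\lambda\Phi_s.\tag{9}$$

Since $\omega\le1/4$ and $\gamma\le1/2$, the map $F$ is $1$-Lipschitz in the sup norm. So $b^{s+1}\le|F(u^s+d^s)|+2\eta$. Using $\varphi\le1+\lambda\Psi$ and $\eta\le\gamma/(4\lambda)$, we obtain
$$\Phi_{s+1}\le\frac{35}\lambda\Phi_s+\frac{2\eta}\gamma(1+9\Phi_s)\le\frac{40}\lambda\Phi_s+\frac{2\eta}\gamma .$$
Thus $\Phi_s\le(40/\lambda)^s\mathrm e^t/\gamma+4\eta/\gamma$. By (9),
$$h^t\le\Psi(h^t)\le\frac9\lambda\Phi_{t-1}\le\frac1\gamma\Big(\frac{40\mathrm e}\lambda\Big)^t+\frac\eta\gamma .$$
Since $40\mathrm e<110$, this bounds $u^t-u^\gamma$ from above as claimed. The mirror image bounds it from below. □

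### B.3 Sampling

*Proof of Theorem 5.3.* (a) Let $t$ be the least integer with $t\ge220R$ and $(110R/t)^t\le\Lambda^{-3}$. Since $R^{-1}\log\Lambda\ge3$, we have
$$t=O\Big(\frac{\log\Lambda}{\log(R^{-1}\log\Lambda)}\Big),$$
and $t\le\Lambda$ when $C$ is large. The algorithm outputs $u^t_y$. By Proposition 5.2, any $\eta$-accurate run has error at most $3\Lambda^{-2}\le1/\Lambda$ at step $t$.

*One call.* Suppose that all vectors preceding a call satisfy (4). Then $\|u^s\|_\infty\le s\le\Lambda$, and every sample is bounded by $2\Lambda$ in absolute value. By Hoeffding's inequality, a sample average is within $\eta/4$ of its mean except with probability $\nu=2\exp(-\Lambda^2/128)$. For the first routine the mean is $F(u^s)_y$, so its output satisfies (4).

For the second routine, let $v_x$ be the mean output of an untruncated walk from $x$. Conditioning on the first round gives
$$(1+k)\,v=-F(u^s)+(I-A_{u^s})\,v .$$
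This is (2), so $v=d^s$. Truncation changes the mean by at most $2\Lambda(1+\gamma)^{-\Lambda^2}\le\eta/2$. Hence this output also satisfies (4), except with probability $\nu$.

*Number of calls.* There are $2t$ stages, $b^0,u^1,b^1,\dots,u^t$. Each call makes at most $\Lambda^{13}$ queries and calls to earlier stages. The total number of queries and calls is at most $N=\Lambda^{13(2t+1)}$, which is the stated bound.

*All calls.* Give each pair (stage, response) an independent seed that generates the randomness of its routine, including the query answers. Define ideal vectors on all of $\mathcal Y$, one stage at a time, by running each routine on the earlier ideal vectors. If an output violates (4), call its seed *bad* and replace the output by a value that satisfies (4). The ideal vectors always form an $\eta$-accurate run.

Fix a stage and condition on the seeds of all other stages. Whether a seed of this stage is bad now depends on that seed alone, and has probability at most $\nu$. The actual algorithm opens at most $N$ of these seeds, and chooses each before seeing it. It therefore opens a bad one with probability at most $N\nu$.

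Over all stages, this probability is at most $2tN\nu\le1/10$ for large $C$. If no opened seed is bad, induction over the stages shows that every computed value equals its ideal value.

(b) Take $\Lambda=\lceil C\mathrm e^{3R}\tau/\varepsilon\rceil$ and $\gamma=1/\Lambda$, and apply (a) at $y$ and at $z$. By Lemma 5.1, the error is at most $8\varepsilon/C+2/\Lambda\le\varepsilon$. □

## C Proof of the Lower Bound

Throughout this section, $\tau$ is sufficiently large. Set
$$\ell=\log\tau,\qquad a=\frac R{10\ell},\qquad T=\lfloor\tau^{1/3}\rfloor,\qquad J=\Big\lfloor\frac{\ell}{3\log(30/a)}\Big\rfloor .$$
Then $1/(2\ell)\le a\le1/10$ and $Ja\le R/170$. Moreover, $J\ge1$ and $J=\Theta(\ell/\log(2+\ell/R))$.

### C.1 Comparison graphs evaluate formulas

For $s\in[-1,1]$, let the *gate* $g_s(x_1,x_2)$ be the solution $v$ of
$$\sigma(v-x_1)+\sigma(v-x_2)=2\sigma(s).$$
It is symmetric, increasing in both inputs, and commutes with a common shift. Moreover, $g_s(x,x)=x+s$, and $g_0$ is the average.

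A *formula* of depth $D$ is a complete binary tree with a gate at each internal node and the same number at all leaves. A shift by $s$ is realized by applying $g_s$ to two identical subformulas.

**Lemma C.1.** *For each $D\ge2$ there is an unweighted graph with $\kappa\le6$ and $K\le(400D)^D$, together with two responses $y,z$, such that the following holds. Take any formula of depth $D$ with zero leaves, in which the two inputs of every gate differ by at most $1$. Then there are preferences on the graph for which:*

*(i) $u_y^\star-u_z^\star$ is within $1/10$ of the value of the formula;*

*(ii) $\operatorname{osc}u^\star$ exceeds the range of the node values by at most $1/5$;*

*(iii) if the bottom gates are all $g_0$, the weights at any one response depend on at most two gate parameters.*

*Proof.* Let $m=400D$. Take the complete $m$-ary tree with levels $0,\dots,D-1$. Add $m$ *ground* responses, each joined to every response on level $D-1$, and regard them as the children of those responses. The bound on $K$ is immediate.

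Let the root $y$ represent the top gate. If a response represents a gate, let half of its children represent each of the gate's inputs. The ground responses represent the leaves, and $z$ is one of them. Write $\mathrm{val}(v)$ for the value of the node that $v$ represents.

If $v$ represents $g_s$, give each child $c$ the weights $n_{(v,c)}=\sigma(s)$ and $n_{(c,v)}=1-\sigma(s)$, before normalization. This gives (iii). Every edge has positive weight in both directions, so a minimizer exists. By uniqueness and symmetry it is constant on the ground, where we set it to zero.

*Scores.* Let $w_v=\mathrm{val}(v)+\mathrm{ht}(v)/(10D)$, where $\mathrm{ht}$ is the distance to the ground. Fix a tree response $v$ that represents $g_s$. The definition of the gate gives
$$\sum_c[\sigma(\mathrm{val}(v)-\mathrm{val}(c))-\sigma(s)]=0,$$
and $|\mathrm{val}(v)-\mathrm{val}(c)|\le2$ for each child $c$. The edge to the parent contributes at least $-1$ to the gradient. Hence
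$$\nabla\mathcal L(w)_v\ge\frac{m\,\omega(3)}{10D}-1>0 .$$
If $u^\star-w$ had a positive maximum, it would be attained at a tree response $v$. There we would have $0=\nabla\mathcal L(u^\star)_v\ge\nabla\mathcal L(w)_v>0$, a contradiction. So $u^\star\le\mathrm{val}+1/10$. The symmetric argument gives $u^\star\ge\mathrm{val}-1/10$. This proves (i) and (ii).

*Spectral gap.* For a function $\xi$ on the responses, let $E$ be the sum of $(\xi_v-\xi_{v'})^2$ over all edges. The last level and the ground form a complete bipartite graph, whose normalized Laplacian has gap $1$. After subtracting a constant from $\xi$, we therefore have
$$m\sum_{\text{level }D-1}\xi_v^2+\sum_{\text{ground}}\deg(v)\,\xi_v^2\le E_0,$$
where $E_0$ is the part of $E$ on the bipartite graph. Every other tree response satisfies
$$m\xi_v^2\le2\sum_c\xi_c^2+2\sum_c(\xi_v-\xi_c)^2 .$$
Let $S$ be the sum of $\xi_v^2$ over the tree. Adding these bounds gives $mS\le2S+2E$, so $(m+1)S\le5E$. Thus $\sum_v\deg(v)\xi_v^2\le6E$, which means $\kappa\le6$. □

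### C.2 A formula whose sign is hard to find

Put $N_\pm=g_{\pm1}\mp1$, which is a formula of depth two. The identity
$$\tanh\tfrac{v+x}2+\tanh\tfrac{v-x}2=\frac{2\sinh v}{\cosh v+\cosh x}$$
shows that $v=g_1(x,-x)$ solves $\sinh(v-\frac12)=\sinh(\frac12)\cosh x$. Therefore
$$N_\pm(x_1,x_2)=\frac{x_1+x_2}2\pm\chi\Big(\frac{x_1-x_2}2\Big),\qquad\chi(x)=\operatorname{arsinh}\big(\sinh(\tfrac12)\cosh x\big)-\tfrac12 .$$
By the mean value theorem, $x^2/5\le\chi(x)\le x^2/4$ for $|x|\le1/10$.

Let $B:\mathbb R^{8^T}\to\mathbb R$ be computed by the following binary tree. Its top $2T$ layers alternate between $N_+$ and $N_-$, and its remaining $T$ layers are averages. Every node is increasing and commutes with common shifts, and its value lies between the smallest and largest of its inputs. In particular, $B$ is $1$-Lipschitz in the sup norm. Written with gates, it has depth $5T$.

We define two random *worlds*, $+$ and $-$. In world $\pm$, the $T$ layers of type $N_\pm$ are *active*. Each node of an active layer labels its two outgoing edges $+1$ and $-1$, in an independent uniformly random order. To each node $v$ just below the top $2T$ layers, assign
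$$z_v=a\,\mathrm{clip}(S_v/\sqrt T).$$
Here $S_v$ is the sum of the labels above $v$, and $\mathrm{clip}$ is the projection onto $[-1,1]$.

**Lemma C.2.** *There is a deterministic $\delta\in[a^2/28,a]$ such that, in world $\pm$, the top $2T$ layers map $(z_v)$ to $\pm\delta$.*

*Proof.* By induction from below, the value of a node depends only on its layer and on the sum of the labels above it. Inactive nodes thus have two equal inputs, and the root value is deterministic. Call it $\delta$ in world $+$. Since $\mathrm{clip}$ is odd and $N_-(x_1,x_2)=-N_+(-x_1,-x_2)$, it equals $-\delta$ in world $-$.

In world $+$, follow a uniformly random path from the root, and let $V_i\in[-a,a]$ be the value after $i$ active layers. Then
$$V_{i+1}=V_i-\chi(Z_i)\pm Z_i,$$
where the sign is fair, and $Z_i\in[-a,a]$ is determined by the path so far. From $\mathbb EV_T=0$ we get $\delta=\sum_i\mathbb E\chi(Z_i)$. Moreover,
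$$\mathbb E[V_{i+1}^2-V_i^2]=\mathbb E[Z_i^2-2V_i\chi(Z_i)+\chi(Z_i)^2]\le6\,\mathbb E\chi(Z_i).$$
Hence $\mathbb EV_T^2\le\delta^2+6\delta\le7\delta$. By the central limit theorem, $\mathbb EV_T^2\ge a^2/4$ for large $T$. □

Set
$$\rho=\lfloor a/\delta\rfloor+1,\qquad\alpha=\rho\delta,\qquad\zeta=\tfrac12\delta\rho^{-J}.$$
Then $2\le\rho\le30/a$, $a<\alpha\le2a$ and $\rho^J\le\tau^{1/3}$. Define a partial Boolean function on $\{\pm1\}^{8^T}$ by
$$f(x)=\pm1\quad\text{if}\quad|B(\alpha x)\mp\delta|\le\zeta .$$
Let $\mathsf C_\epsilon(f)$ be the least worst-case number of bits read by a randomized algorithm that computes $f$ on its domain with error at most $\epsilon$.

**Lemma C.3.** $\mathsf C_{1/3}(f)>T^{1/4}/2$.

*Proof.* In each world, draw the $2^T$ input bits below each node $v$ independently, with mean $z_v/\alpha$. Note that $\zeta/\alpha\ge1/\tau$. By Hoeffding's inequality, all $4^T$ empirical means are within $\zeta/\alpha$ of their expectations, except with probability
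$$2\cdot4^T\exp(-2^{T-1}/\tau^2)=o(1).$$
By Lemma C.2 and the Lipschitz property, $f(x)=\pm1$ with probability $1-o(1)$ in world $\pm$. An algorithm for $f$ thus distinguishes the worlds with advantage at least $1/3-o(1)$.

Now fix the coins of an algorithm that reads $q$ distinct bits. We couple its two executions for as long as their answers agree. When a bit below $v$ is read, we reveal in both worlds the $T$ labels on the path to $v$. Unrevealed labelings remain independent and uniform. We claim that at the $k$-th read, the two label sequences can be made to differ in at most $k-1$ positions.

For $k=1$, choose the sequences equal. If $v$ was reached before, the claim is inherited. Otherwise, take an earlier path that shares the longest initial part with the path to $v$. Group the top layers into $T$ consecutive pairs, so that each pair contains one active layer of each world. Suppose the two paths separate in pair $i$.

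Before pair $i$, the labels are those of the earlier path. After pair $i$, they are unrevealed in both worlds, and we choose them equal. Only position $i$ can add a disagreement, which proves the claim.

The means of the $k$-th bit therefore differ by at most $2(k-1)/\sqrt T$. The two answers can be coupled to differ with probability at most $(k-1)/\sqrt T$. The advantage is thus at most $q^2/(2\sqrt T)$, which is at most $1/8$ if $q\le T^{1/4}/2$. □

### C.3 Recursion

Let $f_0$ be the identity on one bit, and let
$$f_{j+1}(x_1,\dots,x_{8^T})=f\big(f_j(x_1),\dots,f_j(x_{8^T})\big),$$
defined when all the applications involved are defined. By associativity, $f_{j+1}$ is also the composition of $f_j$ on the outside with $f$ on the inside.

**Theorem C.4** (Gavinsky et al., 2019, Corollary 1 of the arXiv version)**.** *For every relation $\mathcal R\subseteq\{0,1\}^n\times\mathcal S$ and every partial Boolean function $g$,*
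$$\mathsf C_{1/3}(\mathcal R\circ g^n)=\Omega\Big(\mathsf C_{4/9}(\mathcal R)\sqrt{\mathsf C_{1/3}(g)}\Big).$$
*Here any output is accepted when an input to $g$ lies outside its domain.*

For partial Boolean functions, majority voting gives $\mathsf C_{4/9}=\Omega(\mathsf C_{1/3})$. Iterating Theorem C.4 and using Lemma C.3, we obtain, for an absolute constant $c_0>0$,
$$\mathsf C_{1/3}(f_J)\ge(c_0T^{1/8})^J\ge\tau^{J/30}.\tag{10}$$

*Proof of Theorem 6.1.* For each input $x$ of $f_j$ we build a formula $M_j[x]$, viewed as a function of its common leaf value $r$:
$$M_0[x](r)=r+\delta x,\qquad M_{j+1}[x](r)=B\Big(\big(M_j[x_i]^{\circ\rho}(r)\big)_{i\le8^T}\Big).$$
Here $\circ\rho$ denotes $\rho$-fold composition, obtained by substituting copies of the formula into its leaves. The shape of $M_j[x]$ does not depend on $x$. Each gate parameter is either a constant or $\delta$ times one bit of $x$. The depths satisfy $D_0=1$ and $D_{j+1}=5T+\rho D_j$, so $D_j\le(5T+1)\rho^j$.

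*Value.* Formulas commute with shifts, so $M_j[x](r)=r+m_j(x)$ for some number $m_j(x)$. We claim that for $j\le J$ and $x$ in the domain of $f_j$,
$$|m_j(x)-\delta f_j(x)|\le\zeta(\rho^j-1)\le\delta/2.\tag{11}$$
This is clear for $j=0$. Suppose it holds for $j$, and take $r=0$. The inputs $\rho\,m_j(x_i)$ of $B$ are then within $\rho\zeta(\rho^j-1)$ of $\alpha f_j(x_i)$. By the Lipschitz property and the definition of $f$, the next error is at most $\rho\zeta(\rho^j-1)+\zeta\le\zeta(\rho^{j+1}-1)$.

*Range.* Call a node *auxiliary* if it is the gate $g_{\pm1}$ inside some $N_\pm$. Its value is within $1$ of the value of its parent. By (11), each chain of at most $\rho$ copies of $M_j[x_i]$ moves its input by at most $\frac32\alpha\le3a$. Two facts follow by induction on $j$:

- the inputs of every gate differ by at most $6a\le1$;
- every non-auxiliary value in $M_j[x](r)$ lies within $(3j+1)a\le R/40$ of $r$.

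*The instance.* Let $k=\lceil1/\delta\rceil=O(\ell^2)$. Take the formula $M_J[x]^{\circ k}(0)$ and append one bottom layer of gates $g_0$. Its depth is $D=O(\ell^2\tau^{2/3})$. For $x$ in the domain of $f_J$, (11) shows that its value has the sign of $f_J(x)$ and magnitude in $[0.5,1.65]$. Its node values span at most $1.65+2(1+R/40)$.

Apply Lemma C.1. The graph does not depend on $x$. It satisfies $6(1+2\log K)\le\tau$, so it has mixing parameter $\tau$. The minimizer satisfies
$$\operatorname{osc}u^\star\le3.85+R/20\le R,\qquad f_J(x)\,(u_y^\star-u_z^\star)\ge0.4 .$$
An estimate within $1/4$ therefore determines $f_J(x)$. By Lemma C.1(iii), each query can be answered exactly by reading at most two bits of $x$. By (10), at least $\frac12\tau^{J/30}$ queries are needed. Since $J=\Theta(\ell/\log(2+\ell/R))$, this is the claimed bound. □
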